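\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\dd}{\mathbf d}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Convergence rates for the optimal parameters of neural SDEs without convexity: arbitrary time horizons and generic sample distributions}
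\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the training of neural SDEs, in which $N$ samples are driven by one control and one Brownian motion. Liao, M\'esz\'aros, Mou and Zhou proved that the optimal parameters converge as fast as the empirical measure does in Wasserstein distance, provided that the horizon is short or the data are convex in the state. For Lipschitz loss functions we remove both restrictions at generic limit distributions. In dimension one and for $C^2$ data, the Wasserstein rate holds in probability wherever the value function has a proximal subgradient, hence on a dense set. For smooth data in any dimension, and almost every distribution on a cube, the Wasserstein distance can be replaced by a much weaker one. For independent samples this gives the rate $N^{-1/2}$ in probability and $N^{-1/2+o(1)}$ almost surely. An example shows that this rate is optimal and that, without convexity, it can fail in every $L^p$ with $p>1$. The proof exchanges the tails of two nearly optimal controls and counts the scales that their distance has to cross.
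\end{abstract}

\section{Introduction}

A network trained on many samples should be close to the network that would be obtained from their distribution. We study this question for the neural SDEs
\begin{equation}\label{particles}
dX^i_t=f\Big(t,\theta_t,X^i_t,\frac1N\sum_{j=1}^N\delta_{X^j_t}\Big)dt+\sigma\,dW_t,\qquad X^i_0=x_i\in\R^m,\quad i=1,\dots,N.
\end{equation}
Time stands for depth. The adapted process $\theta$ collects the trainable parameters and is shared by all samples. Training minimizes the average loss plus the regularizer $\frac\lambda2\int_0^T|\theta_t|^2dt$. We ask how fast the trained parameters converge when $\mu^N=\frac1N\sum_i\delta_{x_i}$ tends to a measure $\mu$.

The closest work is that of Liao, M\'esz\'aros, Mou and Zhou \cite{LMMZ}, from which we take the model. They assume that the Hamiltonian is strongly convex in the parameter, which is part of their Hypothesis (R). They then bound the errors on the optimal feedback and on the optimal parameters by a Wasserstein distance between $\mu^N$ and $\mu$ in two cases \cite[Theorem 2.5, Propositions 2.7 and 4.5]{LMMZ}. Either $T$ is small, or the terminal loss and the minimized Hamiltonian are convex in the state, which is their Hypothesis (R1). Deep nonlinear networks typically satisfy neither condition. In addition, the Wasserstein distance is at least of order $N^{-1/m}$ when $\mu$ has a density \cite{Dudley}.

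More is known when the control is deterministic. E, Han and Li \cite{EHL} approximate solutions of the Pontryagin system that are assumed to be stable, and Bonnet, Cipriani, Fornasier and Huang \cite{BCFH} treat large $\lambda$. Monte Carlo rates and limit theorems for optimal values are proved in \cite{MM,JM}, and limit laws for minimizers are obtained in \cite{AMS} under second order sufficient conditions. Daudin and Delarue \cite{DD} find unique stable minimizers of entropic neural ODEs for an open dense set of data, and leave the convergence problem aside. For individually controlled particles with idiosyncratic noise and no common noise, optimal trajectories and feedbacks converge at a rate on an open dense set \cite{CS,CJMS}. Global rates for value functions are given in \cite{DDJ} and, allowing additive common noise, in \cite{Munoz}.

The above results on optimizers rest on the nondegeneracy of a linearized problem. For deterministic controls and control-affine dynamics, the Hessian of the cost is a compact perturbation of $\lambda I$. For adapted controls this compactness is lost, and the conclusion itself changes. In the example of Section \ref{sec:example}, for $\mu$ in an open set, a perturbation of $\mu$ of size $\delta$ moves the optimal control by an amount of order one with probability at least of order $\delta$.

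The \emph{first main contribution} of this paper is an estimate that survives this phenomenon. We show that a one-sided second order bound on the value function, at the single point $\mu$ and at the initial time only, implies
\begin{equation}\label{intro-est}
\P\big(\|\theta-\theta^*\|_{L^2(0,T)}>R\delta\big)\le\frac{K}{\log R},\qquad R>1 .
\end{equation}
Here $\theta^*$ is optimal for $\mu$, and $\theta$ is any $\delta^2$-optimal control for a measure within distance $\delta$ of $\mu$. The horizon is arbitrary and no convexity in the state is used. In the one-dimensional setting of \cite{LMMZ}, the condition on $\mu$ holds on a dense set, and it holds everywhere in the two cases treated there (Theorem \ref{thm:W2}).

The \emph{second main contribution} concerns smooth data in any dimension. For almost every $\mu$ we obtain \eqref{intro-est} with $\delta$ measured by a distance dual to $C^k$ (Theorem \ref{thm:smooth}). This gives the dimension-free rate $N^{-1/2}$ for the trained parameters and for the input--output map of the network (Corollary \ref{cor:iid}).

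The proof does not use the Hamilton--Jacobi--Bellman equation. It exchanges the tails of two controls on well-chosen events, which turns information at time zero into a maximal inequality over all later times. Several ingredients have antecedents. Deriving stability of minimizers from differentiability of a value function goes back to Ekeland and Lebourg \cite{EL}. The logarithm in \eqref{intro-est} parallels the estimates of Crippa and De Lellis \cite{CDL} for flows of Sobolev fields. Weak norms are used to obtain dimension-free rates in \cite{DDJ}, and our notion of almost every measure follows the idea of prevalence \cite{HSY}.

\medskip
\noindent{\bf Some remarks on the scope.} We assume that the losses are Lipschitz, as in \cite[Section 5]{LMMZ}, while the general results there allow subquadratic growth. In their two cases the pathwise constant is deterministic, whereas ours is random. Section \ref{sec:example} shows that in general one can avoid neither a random constant nor an exceptional set of measures. It also shows that the right hand side of \eqref{intro-est} cannot be $o(1/R)$. We do not know the optimal dependence on $R$.

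\medskip
Section \ref{sec:model} contains the setting and the statements. The comparison of nearly optimal controls is carried out in Section \ref{sec:estimates}, and the rates are deduced in Section \ref{sec:rates}. Section \ref{sec:example} is devoted to the example, and two elementary lemmas are proved in the appendix.

\section{The training problem, assumptions and main results}\label{sec:model}

Let $T>0$. We work on a probability space whose filtration $(\mathcal F_t)$ is the augmented filtration of at most countably many independent Brownian motions. The process $W$ consists of finitely many of them, and $\sigma$ is any constant matrix of matching size. We write $\E_t=\E[\,\cdot\,|\mathcal F_t]$. The initial time is $0$, which is no restriction.

Derivatives in the measure are understood as in \cite[Chapter 5]{CD}. The linear derivative $\frac{\delta f}{\delta\mu}(t,\theta,x,\mu,y)$ is normalized to vanish at $y=0$, and $\partial_\mu f=\partial_y\frac{\delta f}{\delta\mu}$.

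\begin{assumption}\label{ass}
\begin{enumerate}
\item The set $\Theta\subset\R^d$ is closed, convex and contains $0$, and $\lambda>0$.
\item The function $f:[0,T]\times\R^d\times\R^m\times\mathcal P_2(\R^m)\to\R^m$ is Borel, and $f(\cdot,0,0,\delta_0)$ is bounded. It is fully $C^2$ in $(\theta,x,\mu)$. Its first and second derivatives, including $\partial_y\partial_\mu f$, are bounded for $\theta\in\Theta$.
\item The losses $L,U\in C^2(\R^m)$ have bounded first and second derivatives.
\end{enumerate}
\end{assumption}

Fix a path of $W$, a function $\theta\in L^2(0,T;\Theta)$ and a measure $\nu\in\mathcal P_2(\R^m)$. Picard iteration gives a unique flow $X=X^{\theta,\nu}$ with
\begin{equation}\label{flow}
X_t(x)=x+\int_0^tf(s,\theta_s,X_s(x),\nu_s)\,ds+\sigma W_t,\qquad \nu_t=\nu^\theta_t:=(X_t)_\sharp\nu .
\end{equation}
Its pathwise loss is $c(\theta,\nu)=\int_0^T\!\int L\,d\nu_t\,dt+\int U\,d\nu_T$. Let $\mathcal U$ be the set of progressively measurable $\Theta$-valued processes with $\E\|\theta\|_{L^2}^2<\infty$. Unless indicated otherwise, $L^p$ norms of controls are taken in time only.

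\begin{problem}\label{prob}
Given $\nu$, minimize $J(\theta,\nu)=\E\big[c(\theta,\nu)+\frac\lambda2\|\theta\|^2_{L^2}\big]$ over $\theta\in\mathcal U$.
\end{problem}

We set
\[
\V(\nu)=\inf_{\theta\in\mathcal U}J(\theta,\nu),\qquad \gap(\theta,\nu)=J(\theta,\nu)-\V(\nu).
\]
For $\nu=\mu^N$ the processes $X_t(x_i)$ solve \eqref{particles}. Thus $V_N(x_1,\dots,x_N):=\V(\mu^N)$ is the value function of the sampled problem in \cite{LMMZ}.

Put $A_t(x)=\partial_xf(t,\theta_t,X_t(x),\nu_t)$ and $B_t(x,y)=\partial_\mu f(t,\theta_t,X_t(x),\nu_t,X_t(y))$. The pathwise adjoint field $p$ solves
\begin{equation}\label{adjoint}
-\dot p_t(x)=A_t(x)^\top p_t(x)+\int B_t(y,x)^\top p_t(y)\,\nu(dy)+\nabla L(X_t(x)),\qquad p_T(x)=\nabla U(X_T(x)).
\end{equation}
By Gr\"onwall's inequality,
\[
|p_t(x)|\le\Gamma:=(\|\nabla U\|_\infty+T\|\nabla L\|_\infty)\,e^{T(\|\partial_xf\|_\infty+\|\partial_\mu f\|_\infty)} .
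\]
Lemma \ref{lem:flow} shows that $p_0=\nabla w$ for a function $w=w^{\theta,\nu}$ with $w(0)=0$. For $\theta\in\mathcal U$ we write $u^{\theta,\nu}=\E w^{\theta,\nu}$.

We keep the strong convexity in the parameter from \cite{LMMZ}, in the following form.

\medskip
\noindent{\bf Hypothesis (R).} There is $\lambda_0<\lambda$ such that $\lambda_0I+\partial^2_{\theta\theta}(f\cdot p)\ge0$ on $[0,T]\times\Theta\times\R^m\times\mathcal P_2(\R^m)$, for every vector $p$ that is a value of an adjoint field.
\medskip

This holds if $\lambda>\Gamma\|\partial^2_{\theta\theta}f\|_\infty$. It holds for all $\lambda,T>0$ if $f$ is affine in $\theta$, for instance for $f=\theta^{(1)}\tanh(x)+\theta^{(2)}$ with $\Theta$ compact. Assumption \ref{ass} and Hypothesis (R) are in force throughout. The next condition is used only where stated.

\medskip
\noindent{\bf Hypothesis (S).} Each derivative in Assumption \ref{ass} has bounded derivatives of every order with respect to those of its variables that range in $\R^m$.
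\medskip

Where $V_N$ is differentiable, the optimal feedback of \cite{LMMZ} at the initial time is
\[
\theta^*_N(x)=\argmin_{a\in\Theta}\Big\{\frac\lambda2|a|^2+\sum_{i=1}^Nf(0,a,x_i,\mu^N)\cdot\nabla_{x_i}V_N(x)\Big\}.
\]
Both main theorems have the same conclusion, to which we give a name.

\begin{definition}\label{def:stable}
Let $\dd$ be a distance on a set $\mathcal M\subset\mathcal P_2(\R^m)$. Problem \ref{prob} is \emph{$K$-stable at $\mu$ in $(\mathcal M,\dd)$} if it has a unique optimal control $\theta^*$ for $\mu$ and the following hold, with $u^*=u^{\theta^*,\mu}$.
\begin{enumerate}
\item[(i)] \emph{Values.} For every $\nu\in\mathcal M$,
\[
\Big|\V(\nu)-\V(\mu)-\int u^*\,d(\nu-\mu)\Big|\le K\dd(\nu,\mu)^2 .
\]
\item[(ii)] \emph{Feedbacks.} Let $a^*$ minimize $\frac\lambda2|a|^2+\int f(0,a,y,\mu)\cdot\nabla u^*(y)\,\mu(dy)$ over $\Theta$. If $\mu^N\in\mathcal M$ and $V_N$ is differentiable at $x$, then
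\[
|\theta^*_N(x)-a^*|\le K\dd(\mu^N,\mu).
\]
\item[(iii)] \emph{Parameters and paths.} For $\theta\in\mathcal U$ and $\nu\in\mathcal M$ let
\[
\mathcal E(\theta,\nu)=\|\theta-\theta^*\|_{L^2}+\sup_{t,x}|X^{\theta,\nu}_t(x)-X^{\theta^*,\mu}_t(x)|+\sup_t\dd(\nu^\theta_t,\mu^{\theta^*}_t).
\]
If $\delta>0$, $\dd(\nu,\mu)\le\delta$ and $\gap(\theta,\nu)\le\delta^2$, then
\[
\P\big(\mathcal E(\theta,\nu)>R\delta\big)\le\frac K{\log R}\qquad\text{for all }R>1.
\]
If $\theta$ is optimal for $\nu$, the same holds with $L^\infty$ in place of $L^2$.
\end{enumerate}
\end{definition}

These three statements correspond to Corollary 2.4, Corollary 2.6 and Proposition 2.7 of \cite{LMMZ}. Since (iii) allows nearly optimal controls, the sampled problem need not have an exact minimizer.

The first theorem is set in dimension one with $C^2$ data, as in \cite{LMMZ}. Let $\mathbb H=L^2(0,1)$ and $\widetilde\V(\mathsf X)=\V({\rm Law}(\mathsf X))$ for $\mathsf X\in\mathbb H$. A vector $\zeta\in\mathbb H$ is a \emph{proximal subgradient} of $\widetilde\V$ at $\mathsf X$ if, for some $\kappa\ge0$ and all small $h\in\mathbb H$,
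\begin{equation}\label{prox}
\widetilde\V(\mathsf X+h)\ge\widetilde\V(\mathsf X)+\langle\zeta,h\rangle-\kappa\|h\|_{\mathbb H}^2 .
\end{equation}

\begin{theorem}\label{thm:W2}
Let $m=1$, let $T>0$ be arbitrary, and let $\mathsf X\in\mathbb H$ have law $\mu$. Problem \ref{prob} is $K$-stable at $\mu$ in $(\mathcal P_2(\R),\W_2)$ for some finite $K$ if and only if $\widetilde\V$ has a proximal subgradient at $\mathsf X$. Such measures are dense in $(\mathcal P_2(\R),\W_2)$. Under the short time or the convexity assumptions of \cite{LMMZ}, they fill $\mathcal P_2(\R)$.
\end{theorem}

For the second theorem, let $[\varphi]_k=\max_{1\le j\le k}\|D^j\varphi\|_{L^\infty(\R^m)}$, with weak derivatives, and
\[
\dd_k(\nu,\mu)=\sup\Big\{\int\varphi\,d(\nu-\mu):[\varphi]_k\le1\Big\}.
\]
Then $\dd_k\le\dd_1=\W_1\le\W_2$.

To give a meaning to almost every measure on $Q=[-1,1]^m$, we use a random perturbation. Let $\varpi$ be the product arcsine law on $Q$. For $\alpha\in\mathbb N_0^m$ let $T_\alpha(x)=\prod_i\cos(\alpha_i\arccos x_i)$ be the Chebyshev polynomial, and put $|\alpha|=\max_i\alpha_i$. For $\alpha\neq0$ let $a_\alpha=c_m|\alpha|^{-m-1}$, with $c_m$ chosen so that $\sum a_\alpha=1$. Let $\xi=(\xi_\alpha)$ be independent and uniform on $[-1,1]$, with joint law $\P_\xi$. Then
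\[
\pi_\xi=\Big(1+\sum_{\alpha\ne0}a_\alpha\xi_\alpha T_\alpha\Big)\varpi
\]
is a random element of $\mathcal P(Q)$ whose law does not depend on the control problem.

\begin{theorem}\label{thm:smooth}
Suppose {\bf Hypothesis (S)}, and let $m,k\ge1$ and $T>0$ be arbitrary. There are a constant $C$, independent of $\sigma$, and a lower semicontinuous function $K:\mathcal P(Q)\to[1,\infty]$ with the following properties.
\begin{enumerate}
\item[(a)] If $K(\mu)<\infty$, then Problem \ref{prob} is $CK(\mu)$-stable at $\mu$ in $(\mathcal P(Q),\dd_k)$.
\item[(b)] For every $\mu_0\in\mathcal P(Q)$, $\varepsilon\in(0,1]$ and $M\ge1$,
\[
\P_\xi\Big(K\big((1-\varepsilon)\mu_0+\varepsilon\pi_\xi\big)>M\Big)\le\frac C{\varepsilon M}.
\]
In particular, $K$ is finite at almost every such perturbation of every $\mu_0$.
\end{enumerate}
\end{theorem}

The samples have been arbitrary so far. Now let $x_1,x_2,\dots$ be independent with law $\mu$, and independent of the Brownian motions. We write $\bar\P$ and $\bar\E$ for the joint law and expectation. The controls $\theta_N\in\mathcal U$ below depend measurably on the samples.

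\begin{corollary}\label{cor:iid}
Suppose {\bf Hypothesis (S)}. Let $k\ge m+1$ and $K(\mu)<\infty$.
\begin{enumerate}
\item[(a)] If $\gap(\theta_N,\mu^N)\le N^{-1}$, then for all $N\geq1$ and $R>1$,
\[
\bar\P\big(\mathcal E(\theta_N,\mu^N)>RN^{-1/2}\big)\le\frac{CK(\mu)}{\log R}.
\]
\item[(b)] If $\gap(\theta_N,\mu^N)\le N^{-2}$, then $\mathcal E(\theta_N,\mu^N)\le N^{-1/2+o(1)}$ almost surely.
\item[(c)] We have $|\bar\E V_N(x_1,\dots,x_N)-\V(\mu)|\le CK(\mu)/N$.
\end{enumerate}
\end{corollary}

\begin{proposition}\label{prop:sharp}
Let $\mathcal O=\{\mu\in\mathcal P([-1,1]):\Var(\mu)>e^{-2}\}$. There are data with $m=d=1$, $\Theta=\R$ and $\sigma=1$, satisfying all the assumptions above, with the following properties. Every measure in $\mathcal O$ has an optimal control. Let $\mu\in\mathcal O$ have at least three points in its support, let $\theta^*$ be optimal for $\mu$, and let $\theta_N$ be optimal for $\mu^N$ whenever $\mu^N\in\mathcal O$. Then for some $c_0>0$ and all large $N$,
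\[
\bar\P\big(\|\theta_N-\theta^*\|_{L^2}\ge c_0N^{-1/2}\big)\ge c_0,\qquad
\bar\P\big(\|\theta_N-\theta^*\|_{L^2}\ge c_0\big)\ge c_0N^{-1/2}.
\]
\end{proposition}

The first inequality says that the rate in Corollary \ref{cor:iid} is optimal. By the second, the $L^p(\bar\P)$ norm of the error is at least of order $N^{-1/(2p)}$.

\section{The comparison of nearly optimal controls and corresponding uniform estimates}\label{sec:estimates}

We call $k\ge1$ \emph{admissible} if $k=1$ or Hypothesis (S) holds, and we fix an admissible $k$. Constants $C$, and those implicit in $O(\cdot)$, are deterministic. They depend only on $k,m,d,T,\lambda,\lambda_0$ and the bounds on the derivatives of $f,L,U$.

\subsection{Pathwise estimates on the flow and on the loss}

In this subsection the path of $W$ is fixed. Given $(\theta,\nu)$ and $a\in\Theta$, put
\[
H_t(a)=\int f(t,a,X_t(x),\nu_t)\cdot p_t(x)\,\nu(dx),\qquad g_t(a)=g_t(a;\theta,\nu)=\nabla_aH_t(a).
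\]
By Assumption \ref{ass} and Hypothesis (R),
\begin{equation}\label{hess}
|g_t(a)|\le C,\qquad -\lambda_0I\le\nabla_a^2H_t(a)\le CI .
\end{equation}
Primes mark the objects attached to a second pair $(\theta',\nu')$, and we set
\[
\varrho=\dd_k(\nu',\nu)+\|\theta'-\theta\|_{L^1},\qquad\Delta_t=X'_t-X_t .
\]

A function $F$ of the measure is $\dd_k$-Lipschitz if $[\frac{\delta F}{\delta\mu}(\mu,\cdot)]_k$ is bounded, as one sees by integrating along a segment of measures. Therefore
\begin{equation}\label{liplist}
\partial_x^jf\ \ (0\le j\le k),\qquad\partial_\theta f,\qquad\partial_y^j\partial_\mu f\ \ (0\le j\le k-1)
\end{equation}
are Lipschitz in all variables other than $t$, with the distance $\dd_k$ on measures. Omitting $(t,\theta)$, it follows that
\begin{equation}\label{taylor}
f(x',\mu')-f(x,\mu)=\partial_xf(x,\mu)(x'-x)+\int\frac{\delta f}{\delta\mu}(x,\mu,\cdot)\,d(\mu'-\mu)+O\big(|x'-x|^2+\dd_k(\mu',\mu)^2\big).
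\end{equation}

\begin{lemma}\label{lem:flow}
Let $\Phi_t(x,y)=\frac{\delta f}{\delta\mu}(t,\theta_t,X_t(x),\nu_t,X_t(y))$. Then $p_0=\nabla w$, where up to an additive constant
\begin{equation}\label{potential}
w(y)=U(X_T(y))+\int_0^T\Big(L(X_t(y))+\int\Phi_t(x,y)\cdot p_t(x)\,\nu(dx)\Big)dt .
\end{equation}
Moreover, for all $t\in[0,T]$ and $a\in\Theta$,
\begin{gather}
[X_t]_{k+1}+[p_t]_k+[w]_{k+1}\le C,\label{bounds}\\
\|\Delta_t\|_\infty+[\Delta_t]_k+\dd_k(\nu'_t,\nu_t)+\|p'_t-p_t\|_\infty+|g'_t(a)-g_t(a)|\le C\varrho .\label{stab}
\end{gather}
\end{lemma}

\begin{proof}
Since $\frac d{dt}DX_t=A_tDX_t$, equation \eqref{adjoint} gives
\[
-\frac d{dt}\big(DX_t(y)^\top p_t(y)\big)=DX_t(y)^\top\Big(\nabla L(X_t(y))+\int B_t(x,y)^\top p_t(x)\,\nu(dx)\Big).
\]
The right hand side is the gradient of the integrand in \eqref{potential}. Integrating over $[0,T]$ yields $p_0=\nabla w$.

For $j\le k+1$, the derivative $D^jX_t$ solves a linear equation with coefficient $A_t$. Its source is a polynomial in the derivatives of $X_t$ of lower order, with bounded coefficients. Gr\"onwall's inequality and induction on $j$ bound $[X_t]_{k+1}$. Since $|p|\le\Gamma$, the last two terms in the equation \eqref{adjoint} then have bounded $x$-derivatives up to order $k$, and so do $A_t$ and $p_T$. The same induction bounds $[p_t]_k$. This proves \eqref{bounds}.

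If $[\varphi]_k\le1$, then $[\varphi\circ X_t]_k\le C$. Hence
\[
\dd_k(\nu'_t,\nu_t)\le\|\Delta_t\|_\infty+C\dd_k(\nu',\nu).
\]
The noise cancels in $\Delta$, so that $|\dot\Delta_t|\le C(|\theta'_t-\theta_t|+\|\Delta_t\|_\infty+\dd_k(\nu',\nu))$. Gr\"onwall's inequality bounds $\|\Delta_t\|_\infty$ and $\dd_k(\nu'_t,\nu_t)$ by $C\varrho$. By \eqref{liplist} and induction on $j\le k$, the coefficients and sources in the equations for $D^jX'$ and $D^jX$ differ by $O(|\theta'_t-\theta_t|+\varrho)$. This bounds $[\Delta_t]_k$.

The same argument applies to $p'-p$ and then to $g'-g$. The only additional terms come from replacing $\nu$ by $\nu'$ in the integrals. They are $O(\dd_k(\nu',\nu))$, because the integrands have bounded seminorm $[\,\cdot\,]_k$ by \eqref{bounds}.
\end{proof}

In particular $|c(\theta',\nu')-c(\theta,\nu)|\le C\varrho$. Thus $\V$ is finite and $\dd_k$-Lipschitz, and
\begin{equation}\label{coercive}
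c(\theta,\nu)+\tfrac\lambda2\|\theta\|^2_{L^2}\ge c(0,\nu)-C ,
\end{equation}
where $c(0,\nu)$ is integrable. The next lemma is a measure dependent version of the classical increment formula of optimal control; compare \cite{LCTE}.

\begin{lemma}\label{lem:exp}
We have
\[
c(\theta',\nu')-c(\theta,\nu)=\int w\,d(\nu'-\nu)+\int_0^T\big(H_t(\theta'_t)-H_t(\theta_t)\big)dt+O(\varrho^2).
\]
\end{lemma}

\begin{proof}
If $[\varphi]_{k+1}\le C$, then $[\varphi\circ X'_t-\varphi\circ X_t]_k\le C\varrho$ by Lemma \ref{lem:flow}. The integral of this difference against $\nu'-\nu$ is therefore $O(\varrho^2)$, and
\begin{equation}\label{test}
\int\varphi\,d(\nu'_t-\nu_t)=\int\varphi(X_t)\,d(\nu'-\nu)+\int\nabla\varphi(X_t)\cdot\Delta_t\,d\nu+O(\varrho^2).
\end{equation}
We combine \eqref{test} with \eqref{taylor} and the Lipschitz continuity of $\partial_\theta f$ to obtain
\begin{align*}
\dot\Delta_t(x)={}&f(t,\theta'_t,X_t(x),\nu_t)-f(t,\theta_t,X_t(x),\nu_t)+A_t(x)\Delta_t(x)+\int B_t(x,y)\Delta_t(y)\,\nu(dy)\\
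&+\int\Phi_t(x,y)\,(\nu'-\nu)(dy)+O(\varrho^2+\varrho|\theta'_t-\theta_t|).
\end{align*}
When this is paired with $p_t$, the terms in $A_t$ and $B_t$ cancel against those of \eqref{adjoint}. Since $\Delta_0=0$, integration of $\frac d{dt}\int p_t\cdot\Delta_t\,d\nu$ gives
\begin{multline*}
\int\nabla U(X_T)\cdot\Delta_T\,d\nu+\int_0^T\!\!\int\nabla L(X_t)\cdot\Delta_t\,d\nu\,dt\\
=\int_0^T\Big(H_t(\theta'_t)-H_t(\theta_t)+\iint\Phi_t(x,y)\cdot p_t(x)\,\nu(dx)(\nu'-\nu)(dy)\Big)dt+O(\varrho^2).
\end{multline*}
It remains to apply \eqref{test} to $L$ and $U$ and to use \eqref{potential}.
\end{proof}

Taking $\theta'=\theta\in\mathcal U$ and expectations, we find
\begin{equation}\label{expJ}
J(\theta,\nu')=J(\theta,\nu)+\int u^{\theta,\nu}\,d(\nu'-\nu)+O\big(\dd_k(\nu',\nu)^2\big).
\end{equation}

The last pathwise lemma says that a change of the control after time $t$ affects $g_s$, for $s\le t$, only through $w$.

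\begin{lemma}\label{lem:pull}
Given $(\theta,\nu)$, $s\in[0,T]$ and $a\in\Theta$, there is a field $\Psi_{s,a}:\R^m\to\R^{m\times d}$ with $\|\Psi_{s,a}\|_\infty+[\Psi_{s,a}]_1\le C$ and the following properties. It depends measurably on $(s,a)$ and on the restrictions of $\theta$ and $W$ to $[0,s]$, and not on their later values. If $\theta'=\theta$ on $[0,s]$, then
\[
g_s(a;\theta',\nu)-g_s(a;\theta,\nu)=\int\Psi_{s,a}^\top\,\nabla\big(w^{\theta',\nu}-w^{\theta,\nu}\big)\,d\nu .
\]
\end{lemma}

\begin{proof}
Solve the linear equation
\[
\dot Z_r(x)=A_r(x)Z_r(x)+\int B_r(x,y)Z_r(y)\,\nu(dy),\qquad Z_s(x)=\partial_\theta f(s,a,X_s(x),\nu_s),
\]
backward on $[0,s]$, and put $\Psi_{s,a}=Z_0$. The coefficients and $Z_s$ are bounded and Lipschitz in $x$, so the bounds follow from Gr\"onwall's inequality. On $[0,s]$ the two flows coincide, and $p'-p$ solves \eqref{adjoint} without the term $\nabla L$. Hence $\int Z_r^\top(p'_r-p_r)\,d\nu$ does not depend on $r$. Its values at $r=s$ and $r=0$ are the two sides of the identity.
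\end{proof}

\subsection{The exchange of two controls}

By \eqref{bounds}, every difference of two functions $w^{\theta,\nu}$ lies in a set of the form
\[
\mathcal C=\{v:\ v(0)=0,\ [v]_{j+1}\le C_j\text{ for all admissible }j\}.
\]
This set is convex and compact in $C^1_{loc}(\R^m)$. Conditional expectations of $\mathcal C$-valued random variables are defined by integration against regular conditional laws. They belong to $\mathcal C$ and commute with the linear functionals that are continuous on $\mathcal C$.

The following definition isolates what we need to know about $\mu$.

\begin{definition}\label{def:gauge}
Let $K\ge1$. A \emph{$K$-gauge at $\mu$} is a seminorm $\|v\|=\sum_j|\ell_j(v)|$, bounded on $\mathcal C$, where the $\ell_j$ are countably many linear functionals, continuous on $\mathcal C$, such that:
\begin{enumerate}
\item[(G1)] $|\int\nabla v\cdot\psi\,d\mu|\le\|v\|$ for all $v\in\mathcal C$ and all fields $\psi$ with $\|\psi\|_\infty\le1$ and $[\psi]_1\le1$;
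\item[(G2)] there are $\kappa_j\ge0$ with $\sum_j\kappa_j\le\sqrt K$ such that, for all $j$ and all $\theta,\theta'\in\mathcal U$,
\[
|\ell_j(u^{\theta',\mu}-u^{\theta,\mu})|\le\kappa_j\big(\gap(\theta,\mu)+\gap(\theta',\mu)\big)^{1/2}.
\]
\end{enumerate}
A measure $\nu$ is \emph{$\delta$-close} to $\mu$ for this gauge if $\dd_k(\nu,\mu)\le\delta$ and
\[
\Big|\int v\,d(\nu-\mu)\Big|\le\delta\|v\|+\delta^2[v]_2\qquad\text{for all }v\in\mathcal C .
\]
\end{definition}

For the rest of this section we fix a $K$-gauge at $\mu$, a number $\delta>0$, a control $\theta\in\mathcal U$ and an at most countable family of pairs $(\theta^i,\nu^i)$ with $\theta^i\in\mathcal U$. We assume that
\begin{equation}\label{setting}
\text{each $\nu^i$ is $\delta$-close to $\mu$,}\qquad \gap(\theta,\mu)+\sum_i\gap(\theta^i,\nu^i)\le\delta^2 .
\end{equation}
Let $\theta\otimes_t\theta'$ be the control equal to $\theta$ on $[0,t]$ and to $\theta'$ on $(t,T]$. We define
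\[
\rho^i_t=\delta+\int_0^t|\theta^i_s-\theta_s|\,ds,\qquad z^i_t=w^{\theta\otimes_t\theta^i,\mu}-w^{\theta,\mu},\qquad v^i_t=\E_tz^i_t .
\]
By \eqref{stab}, $g_t(a;\theta^i,\nu^i)=g_t(a;\theta\otimes_t\theta^i,\mu)+O(\rho^i_t)$. Lemma \ref{lem:pull} and (G1) then give, for every $\mathcal F_t$-measurable $a$ with values in $\Theta$,
\begin{equation}\label{gdiff}
\big|\E_t\big[g_t(a;\theta^i,\nu^i)-g_t(a;\theta,\mu)\big]\big|\le C\big(\rho^i_t+\|v^i_t\|\big).
\end{equation}
An approximate maximum principle turns this into a bound on the growth of $\rho^i$.

\begin{lemma}\label{lem:pmp}
There are nonnegative progressively measurable processes $e$ and $e^i$ with
\[
\E\int_0^T\Big(e_t^2+\sum_i(e^i_t)^2\Big)dt\le C\delta^2
\]
such that, for each $i$ and each $t$, almost surely,
\[
|\theta^i_t-\theta_t|\le C\big(\rho^i_t+\|v^i_t\|+e_t+e^i_t\big).
\]
\end{lemma}

\begin{proof}
Let $G$ be the optional projection of $t\mapsto g_t(\theta_t;\theta,\mu)$, and let $\Pi$ be the projection onto $\Theta$. For a large constant $\Lambda$ put
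\[
\theta^+_t=\Pi\big(\theta_t-\Lambda^{-1}(\lambda\theta_t+G_t)\big),\qquad e_t=|\theta^+_t-\theta_t| .
\]
Then $\theta^+\in\mathcal U$, and $(\lambda\theta_t+G_t)\cdot(\theta_t^+-\theta_t)\le-\Lambda e_t^2$ by the variational inequality for $\Pi$. By Lemma \ref{lem:exp} and \eqref{hess}, if $\Lambda$ is large enough,
\[
J(\theta^+,\mu)-J(\theta,\mu)\le\E\int_0^T\Big((\lambda\theta_t+G_t)\cdot(\theta^+_t-\theta_t)+\frac\Lambda2e_t^2\Big)dt\le-\frac\Lambda2\E\int_0^Te_t^2\,dt .
\]
Hence $\E\int_0^Te_t^2dt\le2\Lambda^{-1}\gap(\theta,\mu)$. We define $\theta^{i,+}$ and $e^i$ from $(\theta^i,\nu^i)$ in the same way. The first estimate follows from \eqref{setting}.

By \eqref{hess}, for large $\Lambda$ the map $a\mapsto a-\Lambda^{-1}(\lambda a+g_t(a;\theta,\mu))$ is Lipschitz on $\Theta$ with constant $1-(\lambda-\lambda_0)/\Lambda<1$. Since $\Pi$ is nonexpansive, \eqref{gdiff} with $a=\theta^i_t$ yields
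\[
|\theta^{i,+}_t-\theta^+_t|\le\Big(1-\frac{\lambda-\lambda_0}\Lambda\Big)|\theta^i_t-\theta_t|+C\big(\rho^i_t+\|v^i_t\|\big).
\]
The left hand side is at least $|\theta^i_t-\theta_t|-e_t-e^i_t$, which proves the second estimate.
\end{proof}

Condition (G2) concerns only unconditional expectations, while Lemma \ref{lem:pmp} requires a bound on the conditional expectations $v^i_t$ at all times. The next lemma provides it, and is the main step of the proof.

\begin{lemma}\label{lem:max}
Let $r\ge\delta$. Let $F_{i,t}\in\mathcal F_t$ be pairwise disjoint events, indexed by finitely many pairs $(i,t)$, such that $\rho^i_t\le r$ on $F_{i,t}$. Then
\[
Y:=\sum_{(i,t)}\E\big[\one_{F_{i,t}}\|v^i_t\|\big]\le CKr .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the cost of an exchange.} Exchanging the tails of $\theta$ and $\theta^i$ after time $t$ preserves the sum of their regularizers. It changes the sum of their losses by
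\[
S^i_t=\big[c(\theta^i\otimes_t\theta,\nu^i)-c(\theta,\mu)\big]-\big[c(\theta^i,\nu^i)-c(\theta\otimes_t\theta^i,\mu)\big].
\]
In both brackets the measure changes from $\mu$ to $\nu^i$, and the control changes from $\theta$ to $\theta^i$ on $[0,t]$ only. We expand both by Lemma \ref{lem:exp}, with $\varrho\le\rho^i_t$, and compare the terms in $H$ by Lemma \ref{lem:pull} for the pair $(\theta,\mu)$. This gives
\[
S^i_t=-\int z^i_t\,d(\nu^i-\mu)-\int\nabla z^i_t\cdot\psi\,d\mu+O\big((\rho^i_t)^2\big),\qquad
\psi=\int_0^t\!\!\int_0^1\Psi_{s,\theta_s+\tau(\theta^i_s-\theta_s)}\,(\theta^i_s-\theta_s)\,d\tau\,ds .
\]
The field $\psi$ is $\mathcal F_t$-measurable, and $\|\psi\|_\infty+[\psi]_1\le C\rho^i_t$. Conditioning on $\mathcal F_t$ therefore replaces $z^i_t$ by $v^i_t$. By closeness and (G1),
\begin{equation}\label{exchange}
\E_tS^i_t\le Cr\big(\|v^i_t\|+r\big)\qquad\text{on }F_{i,t}.
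\end{equation}

\emph{Step 2: exchanging on subevents.} Let $F'_{i,t}\subset F_{i,t}$ be arbitrary events in $\mathcal F_t$. Define
\[
\tilde\theta_s=\theta_s+\sum_{(i,t)}\one_{F'_{i,t}}\one_{\{s>t\}}(\theta^i_s-\theta_s),\qquad
\tilde\theta^i_s=\theta^i_s+\sum_{t}\one_{F'_{i,t}}\one_{\{s>t\}}(\theta_s-\theta^i_s).
\]
These controls belong to $\mathcal U$. Since the events are disjoint, \eqref{exchange} gives
\[
J(\tilde\theta,\mu)-J(\theta,\mu)+\sum_i\big(J(\tilde\theta^i,\nu^i)-J(\theta^i,\nu^i)\big)=\sum_{(i,t)}\E\big[\one_{F'_{i,t}}S^i_t\big]\le Cr(Y+r).
\]
The $i$-th term on the left is at least $-\gap(\theta^i,\nu^i)$. By \eqref{setting} and $\delta\le r$, we obtain
\[
\gap(\theta,\mu)+\gap(\tilde\theta,\mu)\le Cr(Y+r).
\]
On the other hand, $u^{\tilde\theta,\mu}-u^{\theta,\mu}=\sum_{(i,t)}\E[\one_{F'_{i,t}}v^i_t]$. Hence (G2) yields, for every $j$,
\begin{equation}\label{signed}
\Big|\sum_{(i,t)}\E\big[\one_{F'_{i,t}}\ell_j(v^i_t)\big]\Big|\le\kappa_j\sqrt{Cr(Y+r)} .
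\end{equation}

\emph{Step 3: choosing signs.} For fixed $j$, apply \eqref{signed} with $F'_{i,t}=F_{i,t}\cap\{\ell_j(v^i_t)>0\}$, and then with the opposite sign. Adding the two bounds,
\[
\sum_{(i,t)}\E\big[\one_{F_{i,t}}|\ell_j(v^i_t)|\big]\le2\kappa_j\sqrt{Cr(Y+r)} .
\]
Summing over $j$ gives $Y^2\le CKr(Y+r)$. Since $Y$ is finite and $K\ge1$, it follows that $Y\le CKr$.
\end{proof}

\subsection{Global in time estimates}

Lemma \ref{lem:max} controls one scale $r$ at a time, and a union bound over the relevant scales would be too costly. It is enough, however, that half of the scales behave well.

\begin{proposition}\label{prop:main}
Under \eqref{setting}, for all $R>1$,
\[
\P\Big(\sup_i\|\theta^i-\theta\|_{L^2}>R\delta\Big)\le\frac{CK}{\log R}.
\]
If all the gaps in \eqref{setting} vanish, the same holds with $L^\infty$ in place of $L^2$.
\end{proposition}

\begin{proof}
Fix $M\ge1$. For $r\ge\delta$ consider the events $D_{i,t}=\{\rho^i_t\le r,\ \|v^i_t\|>Mr\}\in\mathcal F_t$. Any finite collection of them can be made disjoint in increasing order of $t$, which preserves $\mathcal F_t$-measurability. By Lemma \ref{lem:max}, its union has probability at most $CK/M$. The same is then true of countable unions. Let $\Omega_r$ be a countable union of maximal probability. Then $\P(\Omega_r)\le CK/M$, and $\P(D_{i,t}\setminus\Omega_r)=0$ for every $(i,t)$.

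By Lemma \ref{lem:pmp} there is a constant $C_1$ such that, for each $(i,t)$ and almost surely outside $\Omega_r$,
\begin{equation}\label{good}
\rho^i_t\le r\quad\Longrightarrow\quad|\theta^i_t-\theta_t|\le C_1\big(Mr+e_t+e^i_t\big).
\end{equation}
This statement is jointly measurable in $(t,\omega)$. By Fubini's theorem, almost surely outside $\Omega_r$, it holds for all $i$ and almost all $t$.

Put
\[
n=\lfloor4C_1MT\rfloor+1,\qquad r_0=\big(1+2C_1\sqrt{2TM}\big)\delta,\qquad r_j=2^jr_0 .
\]
Call $j\in\{1,\dots,2n\}$ \emph{good} if $\Omega_{r_j}$ does not occur. The expected number of indices that are not good is at most $2nCK/M$. By Markov's inequality and Lemma \ref{lem:pmp}, outside an event of probability at most $CK/M$ there are at least $n$ good indices and
\[
\int_0^T\Big(e_t^2+\sum_i(e^i_t)^2\Big)dt\le M\delta^2 .
\]
We work outside that event. Then $C_1\int_0^T(e_t+e^i_t)\,dt\le r_0/2$ for every $i$.

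Fix $i$. The function $\rho^i$ is continuous and nondecreasing, and $\rho^i_0=\delta\le r_0$. Suppose that it passes from $r_{j-1}$ to $r_j$ in time $\tau_j$, where $j$ is good. Integrating \eqref{good},
\[
\frac{r_j}2\le C_1Mr_j\tau_j+\frac{r_0}2\le C_1Mr_j\tau_j+\frac{r_j}4 .
\]
Thus $\tau_j\ge1/(4C_1M)$, and $n$ such passages would take longer than $T$. Hence $\rho^i_T\le r_j$ for the largest good index $j$. Applying \eqref{good} with this $r_j$, we get
\[
|\theta^i_t-\theta_t|\le C_1\big(Mr_{2n}+e_t+e^i_t\big)\qquad\text{for almost all }t .
\]
Therefore $\|\theta^i-\theta\|_{L^2}\le e^{C_2M}\delta$ for all $i$, for a constant $C_2$. If the gaps vanish, then $e=e^i=0$ almost everywhere by the proof of Lemma \ref{lem:pmp}, and the bound holds in $L^\infty$.

We conclude by taking $M=(\log R)/C_2$. If this number is less than one, the statement is trivial for $C\geq C_2$.
\end{proof}

\section{Derivation of the convergence rates}\label{sec:rates}

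We first reduce both theorems to the construction of gauges.

\begin{lemma}\label{lem:reduce}
Let $\dd=\dd_k$, or let $k=1$ and $\dd=\W_2$. Let $\mu\in\mathcal M$. Suppose that for each $\nu\in\mathcal M$ there is a $K$-gauge at $\mu$ for which $\nu$ is $\delta$-close to $\mu$ for every positive $\delta\ge\dd(\nu,\mu)$. Then Problem \ref{prob} is $CK$-stable at $\mu$ in $(\mathcal M,\dd)$.
\end{lemma}

\begin{proof}
The measure $\mu$ is $\delta$-close to itself for every $\delta>0$. By Proposition \ref{prop:main}, every minimizing sequence for $\mu$ is Cauchy in probability in $L^2(0,T)$. A subsequence converges almost surely, and its limit has a progressively measurable version $\theta^*$. By \eqref{coercive} and Fatou's lemma, $\theta^*$ belongs to $\mathcal U$ and is optimal. Two optimal controls can be interlaced into one minimizing sequence, so they coincide.

Now fix $\nu$, its gauge, and a positive $\delta\ge\dd(\nu,\mu)$.

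\emph{Proof of (iii).} Lemma \ref{lem:flow} gives $\mathcal E(\theta,\nu)\le C(\delta+\|\theta-\theta^*\|_{L^2})$. In the case $\dd=\W_2$ we also use $\W_2(\nu'_t,\nu_t)\le\|\Delta_t\|_\infty+[X_t]_1\W_2(\nu',\nu)$. The claim follows from Proposition \ref{prop:main} after enlarging $C$.

\emph{Proof of (i).} Formula \eqref{expJ} for $\theta^*$ gives the upper bound on $\V(\nu)$. For any $\theta\in\mathcal U$, formula \eqref{expJ}, closeness and (G2) give
\[
J(\theta,\nu)-\V(\mu)-\int u^*d(\nu-\mu)\ge\gap(\theta,\mu)-\delta\sqrt{K\gap(\theta,\mu)}-C\delta^2\ge-CK\delta^2 .
\]
We take the infimum over $\theta$ and let $\delta\downarrow\dd(\nu,\mu)$.

\emph{Proof of (ii).} Let $\nu=\mu^N$, let $(\theta^n)$ be a minimizing sequence for $\mu^N$ with gaps at most $\delta^2$, and put $u_n=u^{\theta^n,\mu^N}$. By \eqref{expJ} and \eqref{bounds},
\[
V_N(x+h)\le V_N(x)+\gap(\theta^n,\mu^N)+\frac1N\sum_i\nabla u_n(x_i)\cdot h_i+\frac CN|h|^2 .
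\]
Every limit point of $(N^{-1}\nabla u_n(x_i))_i$ is thus a supergradient of $V_N$ at $x$. By differentiability, $\nabla u_n(x_i)\to N\nabla_{x_i}V_N(x)$.

Apply Lemma \ref{lem:max} to $\theta^*$ and the single pair $(\theta^n,\mu^N)$, with $t=0$, $r=\delta$ and the sure event. Together with \eqref{gdiff}, this gives for all $a\in\Theta$
\[
\Big|\frac1N\sum_i\partial_\theta f(0,a,x_i,\mu^N)^\top\nabla u_n(x_i)-\int\partial_\theta f(0,a,y,\mu)^\top\nabla u^*(y)\,\mu(dy)\Big|\le CK\delta .
\]
Letting $n\to\infty$, the gradients of the functions minimized by $\theta^*_N(x)$ and $a^*$ differ by at most $CK\delta$. Both functions are $(\lambda-\lambda_0)$-strongly convex by Hypothesis (R). Hence $|\theta_N^*(x)-a^*|\le CK\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:W2}]
We take $k=1$. If the problem is stable at $\mu$, then (i) and $[u^*]_2\le C$ give \eqref{prox} with $\zeta=\nabla u^*(\mathsf X)$.

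Conversely, assume \eqref{prox}. Since $\widetilde\V$ is Lipschitz, \eqref{prox} holds for all $h\in\mathbb H$ after enlarging $\kappa$. For $\theta\in\mathcal U$, \eqref{expJ} and \eqref{bounds} give
\[
\widetilde\V(\mathsf X+h)\le\widetilde\V(\mathsf X)+\gap(\theta,\mu)+\langle\nabla u^{\theta,\mu}(\mathsf X),h\rangle+C\|h\|_{\mathbb H}^2 .
\]
Subtracting \eqref{prox} and optimizing in $h$, we find $\|\nabla u^{\theta,\mu}(\mathsf X)-\zeta\|_{\mathbb H}^2\le4(\kappa+C)\gap(\theta,\mu)$. With $K_0=8(\kappa+C)$ it follows that
\begin{equation}\label{L2growth}
\|\nabla u^{\theta',\mu}-\nabla u^{\theta,\mu}\|^2_{L^2(\mu)}\le K_0\big(\gap(\theta,\mu)+\gap(\theta',\mu)\big).
\end{equation}

Given $\nu$, let $\pi$ be an optimal coupling of $\mu$ and $\nu$. Let $I$ range over the half-open dyadic intervals of length $|I|\le1$. We use the functionals
\[
\ell_0(v)=\frac1{\W_2(\nu,\mu)}\int v'(x)(y-x)\,\pi(dx,dy),\qquad\ell_I(v)=|I|\int_Iv'\,d\mu ,
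\]
with $\ell_0=0$ if $\nu=\mu$. The resulting seminorm is bounded on $\mathcal C$, because $\sum_I|I|\mu(I)=2$. By Taylor's formula, $\nu$ is $\delta$-close to $\mu$ whenever $\delta\ge\W_2(\nu,\mu)$.

To check (G1), let $|\psi|\le1$ and $[\psi]_1\le1$. On each dyadic interval, approximate $\psi$ by its value at the left endpoint. Telescoping over the generations gives $\psi=\sum_Ic_I\one_I$ with $|c_I|\le|I|$, and (G1) follows.

By \eqref{L2growth} and the Cauchy--Schwarz inequality, the estimate in (G2) holds with $\kappa_0=\sqrt{K_0}$ and $\kappa_I=|I|\sqrt{K_0\mu(I)}$. Two further applications of the Cauchy--Schwarz inequality give
\[
\sum_I|I|\sqrt{\mu(I)}\le\sum_{n\ge0}2^{-n/2}\sum_{j\in\mathbb Z}\sqrt{\mu([j,j+1))}\le C\Big(1+\int x^2\,\mu(dx)\Big)^{1/2}.
\]
We have thus built a $K$-gauge with $K$ independent of $\nu$, and Lemma \ref{lem:reduce} applies.

A real valued lower semicontinuous function on a Hilbert space has a proximal subgradient at every point of a dense set \cite[Chapter 1, Theorem 3.1]{CLSW}. This proves the density.

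Finally, in the short time case and in the convex case, \cite[Theorems 3.17 and 3.18]{LMMZ} show that $V_N\in W^{2,\infty}_{loc}$ with $\nabla^2V_N\ge-\frac CNI$, uniformly in $N$. Then $\widetilde\V+C\|\cdot\|_{\mathbb H}^2$ is convex on step functions with $N$ equal steps, for every $N$. By continuity it is convex on $\mathbb H$, so it has a subgradient at every point. This gives \eqref{prox} everywhere.
\end{proof}

In the next proof we write $\hat v_\alpha=\int vT_\alpha\,d\varpi$.

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Let $K(\mu)$ be the infimum of the numbers $K\ge1$ such that
\begin{equation}\label{defK}
|\hat u^{\theta',\mu}_\alpha-\hat u^{\theta,\mu}_\alpha|^2\le K|\alpha|^{-4k-2m-2}\big(\gap(\theta,\mu)+\gap(\theta',\mu)\big)\qquad\text{for all }\alpha\ne0,\ \theta,\theta'\in\mathcal U ,
\end{equation}
with $\inf\emptyset=\infty$. Both sides are continuous in $\mu$ by Lemma \ref{lem:flow}. Hence $K$ is lower semicontinuous.

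(a) Put $\|v\|=C_0\sum_{\alpha\ne0}|\alpha|^{2k}|\hat v_\alpha|$ with $C_0$ large. By Lemma \ref{lem:cheb}, this seminorm is bounded on $\mathcal C$ and satisfies (G1), and every $\nu\in\mathcal P(Q)$ is $\delta$-close to $\mu$ for $\delta\ge\dd_k(\nu,\mu)$. By \eqref{defK}, the estimate in (G2) holds with $\kappa_\alpha=C_0\sqrt{K(\mu)}\,|\alpha|^{-m-1}$, and these numbers are summable. So $\|\cdot\|$ is a $CK(\mu)$-gauge, and Lemma \ref{lem:reduce} applies.

(b) Write $\mu_\xi=(1-\varepsilon)\mu_0+\varepsilon\pi_\xi$ and $k'=4k+4m+4$. Fix $\alpha\ne0$ and all coordinates of $\xi$ except $s=\xi_\alpha$. Consider the functions $j_\theta(s)=J(\theta,\mu_\xi)$ on $[-1,1]$, for $\theta\in\mathcal U$.

By Lemma \ref{lem:cheb}(a), changing $s$ by $h$ moves $\mu_\xi$ by at most $C|h|\varepsilon a_\alpha|\alpha|^{-k'}$ in the distance $\dd_{k'}$. We use \eqref{expJ} and \eqref{bounds} with $k'$ in place of $k$. They show that $j_\theta'(s)=\varepsilon a_\alpha\hat u^{\theta,\mu_\xi}_\alpha$, and that the family $(j_\theta)$ satisfies the assumptions of Lemma \ref{lem:1d} with $b=C\varepsilon a_\alpha|\alpha|^{-k'}$.

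Apply that lemma with $M/a_\alpha$ in place of $M$. Outside a set of values of $s$ of measure at most $Ca_\alpha/M$, we get for all $\theta,\theta'$
\[
|\hat u^{\theta',\mu_\xi}_\alpha-\hat u^{\theta,\mu_\xi}_\alpha|^2\le\frac{CM}{\varepsilon}\,a_\alpha^{-2}|\alpha|^{-k'}\big(\gap(\theta,\mu_\xi)+\gap(\theta',\mu_\xi)\big).
\]
Here $a_\alpha^{-2}|\alpha|^{-k'}=c_m^{-2}|\alpha|^{-4k-2m-2}$. The set of $\xi$ where this inequality fails for some $\theta,\theta'$ is open, so Fubini's theorem bounds its probability by $Ca_\alpha/M$. Summing over $\alpha$ gives
\[
\P_\xi\big(K(\mu_\xi)>CM/\varepsilon\big)\le C/M\qquad\text{for all }M\geq1 .
\]
This is (b), after a change of constants.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iid}]
(a) By Lemma \ref{lem:cheb}(c), $\dd_k(\mu^N,\mu)\le\sqrt{R/N}$ outside an event of probability at most $C/R$. For such samples we apply Definition \ref{def:stable}(iii) with $\delta=\sqrt{R/N}$, and with $\sqrt R$ in place of $R$.

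(b) Let $0<\gamma<1/2$. By Lemma \ref{lem:cheb}(c) and the Borel--Cantelli lemma, almost every sequence of samples satisfies $\dd_k(\mu^N,\mu)\le N^{-\gamma}$ for large $N$. Fix such a sequence and put $N_j=2^{j^3}$. The gauge in the proof of Theorem \ref{thm:smooth} does not depend on $\nu$. For large $j$, Proposition \ref{prop:main} therefore applies to $\theta^*$ and the whole family $(\theta_N,\mu^N)_{N\ge N_j}$, with $\delta=2N_j^{-\gamma}$ and $R=2^{j^2}$. The resulting probabilities are $O(K(\mu)j^{-2})$ and hence summable. Almost surely, for large $j$ and $N_j\le N<N_{j+1}$,
\[
\|\theta_N-\theta^*\|_{L^2}\le2^{j^2+1}N_j^{-\gamma}=N^{-\gamma+o(1)} .
\]
Lemma \ref{lem:flow} extends the bound to $\mathcal E(\theta_N,\mu^N)$, and we let $\gamma\uparrow1/2$ along a sequence.

(c) Take expectations in Definition \ref{def:stable}(i). The linear term has mean zero, and $\bar\E\,\dd_k(\mu^N,\mu)^2\le C/N$.
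\end{proof}

\section{Example: optimality of the rate and of the mode of convergence}\label{sec:example}

The network below has three stages. The first turns the common noise into a random dilation of the samples, the second lets the control dilate them further, and the third charges a nonconvex function of their variance. The noise occasionally brings the system close to a point where the optimal decision jumps.

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
\emph{The data.} Choose smooth functions $\chi,\beta,\eta,\Xi$ on $\R$ as follows.
\begin{itemize}
\item $\chi\ge0$ is supported in $[1/3,2/3]$, and $\int\chi=1$.
\item $\beta(z)=z$ on $[-5,5]$, $|\beta|\le6$, $0\le\beta'\le1$, and $\beta'$ has compact support.
\item $\eta$ and $\Xi$ have compact support, $\eta(z)=z$ for $|z|\le2e^{12}$, and $\Xi(s)=\frac12\log s$ on $[e^{-26},e^{24}]$.
\end{itemize}
Write $\bar\nu$ for the mean of $\nu$, and $y(\nu)=\Xi\big(\int\eta(x-\bar\nu)^2\nu(dx)\big)$. Take $T=3$, $L=0$, $U(x)=x$ and
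\[
f(t,\theta,x,\nu)=\big[\chi(t)\beta(\bar\nu)+\chi(t-1)\beta(\theta)\big]\eta(x-\bar\nu)+\chi(t-2)\,\frac{\cos(n\,y(\nu))}n .
\]
Assumption \ref{ass} and Hypothesis (S) hold. The first derivatives of $f$ and $\partial^2_{\theta\theta}f$ are bounded independently of $n\ge1$. We can therefore fix $\lambda\ge\|\chi\|_\infty$ such that Hypothesis (R) holds for every $n$. We then put $\lambda'=\lambda/\|\chi\|_{L^2}^2$ and fix $n\ge10\lambda'$.

\emph{The optimal controls.} Let $\nu\in\mathcal O$. For $x\in[-1,1]$ the flow is
\[
X_t(x)=\bar\nu_t+e^{q_t}(x-\bar\nu),\qquad q_t=\int_0^t\big[\chi(s)\beta(\bar\nu_s)+\chi(s-1)\beta(\theta_s)\big]ds\in[-12,12],
\]
since the truncations in $\eta$ and $\Xi$ are inactive along it. Moreover $y(\nu_t)=y(\nu)+q_t$, and $\bar\nu_t=\bar\nu+W_t$ for $t\le2$. Hence
\[
J(\theta,\nu)=\bar\nu+\E\Big[\frac1n\cos\big(n(Y_\nu+a(\theta))\big)+\frac\lambda2\|\theta\|_{L^2}^2\Big],
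\]
where
\[
Y_\nu=y(\nu)+\int\chi(t)\beta(\bar\nu+W_t)\,dt,\qquad a(\theta)=\int\chi(t-1)\beta(\theta_t)\,dt .
\]
The variable $Y_\nu$ is $\mathcal F_1$-measurable. By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
\lambda\|\theta\|^2_{L^2}\ge\lambda'a(\theta)^2,\qquad|a(\theta)-a(\theta')|\le\|\chi\|_{L^2}\|\theta-\theta'\|_{L^2}.
\end{equation}
Every minimizer of
\begin{equation}\label{scalar}
a\longmapsto\frac{\lambda'}2a^2+\frac1n\cos\big(n(Y_\nu+a)\big)
\end{equation}
satisfies $|a|\le1/\lambda'$. For such $a$, the control $\theta_t=a\chi(t-1)/\|\chi\|^2_{L^2}$ is bounded by $1$, has $a(\theta)=a$, and gives equality in the first part of \eqref{CS}. Taking the smallest minimizer yields an optimal control. For any optimal control $\theta$, the variable $a(\theta)$ must minimize \eqref{scalar} almost surely.

\emph{The scalar problem.} Put $\zeta=nY_\nu$, $\zeta^+=\zeta+na$ and $\epsilon=\lambda'/n\le1/10$. If $a$ minimizes \eqref{scalar}, then $\zeta^+$ minimizes $\frac\epsilon2(\zeta^+-\zeta)^2+\cos\zeta^+$. Therefore
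\[
\cos\zeta^+\le-1+\epsilon\pi^2/2\le-1/2,\qquad\epsilon(\zeta^+-\zeta)=\sin\zeta^+ .
\]
So $\zeta^+$ lies in a \emph{well}, by which we mean an interval of radius $\pi/3$ around an odd multiple of $\pi$. By reflection, $\zeta^+$ has the sign of $\zeta$ if $\zeta\ne0$.

Consider two values with $|\zeta_1-\zeta_2|\le1$ and corresponding minimizers $a_1,a_2$. If $\zeta^+_1$ and $\zeta^+_2$ lie in the same well, the first order condition gives $(\epsilon+\frac12)|\zeta^+_1-\zeta^+_2|\le\epsilon|\zeta_1-\zeta_2|$. If they lie in different wells, then $|\zeta^+_1-\zeta^+_2|\ge4\pi/3$. Consequently
\begin{equation}\label{wells}
n|a_1-a_2|\ge\tfrac12|\zeta_1-\zeta_2|\quad\text{always},\qquad n|a_1-a_2|\ge3\quad\text{if }\zeta_1\zeta_2<0 .
\end{equation}

\emph{The lower bounds.} Let $E=\{|W_t|\le4\text{ for }t\in[1/3,2/3]\}$ and $Z=\int\chi(t)W_t\,dt$. On $E$ we have $Y_\nu=\Upsilon(\nu)+Z$, where
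\[
\Upsilon(\nu)=\bar\nu+\tfrac12\log\Var(\nu)\in[-2,2].
\]
The variable $W_{1/3}$ is independent of the later increments of $W$. If these are bounded by $1/2$ up to time $2/3$, and $|Z|\le2$, then $E$ occurs. Conditioning on the increments gives $c_1>0$ such that $\P(E\cap\{Z\in I\})\ge c_1|I|$ for all intervals $I\subset[-2,2]$.

Let $\nu\in\mathcal O$ satisfy $D:=|\Upsilon(\nu)-\Upsilon(\mu)|\le1/n$, and let $\theta$ be optimal for $\nu$. We take for $I$ the open interval between $-\Upsilon(\nu)$ and $-\Upsilon(\mu)$. By \eqref{CS} and \eqref{wells}, there is $c_2>0$ such that
\begin{equation}\label{lower}
\P\big(\|\theta-\theta^*\|_{L^2}\ge c_2D\big)\ge\P(E),\qquad\P\big(\|\theta-\theta^*\|_{L^2}\ge c_2\big)\ge c_1D .
\end{equation}
By the delta method, $\sqrt N(\Upsilon(\mu^N)-\Upsilon(\mu))$ converges in law to a centered Gaussian variable. Its variance is that of $x+(x-\bar\mu)^2/(2\Var(\mu))$ under $\mu$. This is positive, because a quadratic polynomial cannot take the same value at three points. Hence, for large $N$, with probability bounded below we have $\mu^N\in\mathcal O$ and $N^{-1/2}\le|\Upsilon(\mu^N)-\Upsilon(\mu)|\le1/n$. The proposition follows from \eqref{lower}.
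\end{proof}

If the term $\chi(t)\beta(\bar\nu)$ is deleted from $f$, then $Y_\nu=y(\nu)$. The measure $\nu=\frac12(\delta_{-1}+\delta_1)$ then has $\zeta=0$, and therefore at least two optimal controls. So the exceptional sets in Theorems \ref{thm:W2} and \ref{thm:smooth} can be nonempty, even when $\sigma\neq0$.

\appendix
\section{Two technical lemmas}

\begin{lemma}\label{lem:cheb}
Let $\mu,\nu\in\mathcal P(Q)$.
\begin{enumerate}
\item[(a)] For $\alpha\ne0$ and $j\ge1$, we have $|\hat v_\alpha|\le C_j[v]_j|\alpha|^{-j}$.
\item[(b)] For smooth $v$,
\[
\sup_Q|\nabla v|\le C\sum_{\alpha\ne0}|\alpha|^2|\hat v_\alpha|,\qquad
\Big|\int v\,d(\nu-\mu)\Big|\le C\dd_k(\nu,\mu)\sum_{\alpha\ne0}|\alpha|^{2k}|\hat v_\alpha| .
\]
\item[(c)] If $k\ge m+1$ and the samples are independent with law $\mu$, then $\bar\E\,\dd_k(\mu^N,\mu)^p\le C_pN^{-p/2}$ for all $p\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
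The numbers $\hat v_\alpha$ are the cosine coefficients of $y\mapsto v(\cos y_1,\dots,\cos y_m)$. Integrating by parts $j$ times in a variable $y_i$ with $\alpha_i=|\alpha|$ gives (a).

If the coefficients are summable, then $v=\sum_\alpha2^{n(\alpha)}\hat v_\alpha T_\alpha$ on $Q$, where $n(\alpha)\le m$ is the number of nonzero entries of $\alpha$. By Markov's inequality for polynomials, the partial derivatives of $T_\alpha$ of order $j$ are bounded on $Q$ by $|\alpha|^{2j}$. Extending $T_\alpha|_Q$ to $\R^m$ by a bounded extension operator for $C^k$, we obtain
\[
\Big|\int T_\alpha\,d(\nu-\mu)\Big|\le C|\alpha|^{2k}\dd_k(\nu,\mu).
\]
Summing the series proves (b).

For $k\ge m+1$, part (a) and the series give $\dd_k(\mu^N,\mu)\le C\sum_{\alpha\ne0}|\alpha|^{-k}|\int T_\alpha\,d(\mu^N-\mu)|$. Since $|T_\alpha|\le1$ on $Q$, each integral has $L^p$ norm at most $C_pN^{-1/2}$ by Hoeffding's inequality. Minkowski's inequality gives (c).
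\end{proof}

\begin{lemma}\label{lem:1d}
Let $b>0$, and let $(j_\theta)$ be a family of differentiable functions on $[-1,1]$ with finite infimum $\underline j=\inf_\theta j_\theta$. Suppose that, whenever $s,s+h\in[-1,1]$,
\[
|j'_\theta(s)|\le b,\qquad j_\theta(s+h)\le j_\theta(s)+j'_\theta(s)h+bh^2 .
\]
Then for every $M\ge1$ and all $s$ outside a set of measure at most $C/M$, with $C$ an absolute constant,
\[
|j'_\theta(s)-j'_{\theta'}(s)|^2\le16Mb\,\big(j_\theta(s)+j_{\theta'}(s)-2\underline j(s)\big)\qquad\text{for all }\theta,\theta'.
\]
\end{lemma}

\begin{proof}
The function $\phi(s)=bs^2-\underline j(s)$ is convex and $3b$-Lipschitz. Thus $\phi''$ is a nonnegative measure on $(-1,1)$ of mass at most $6b$. By the Hardy--Littlewood maximal inequality, outside a set of measure at most $C/M$ we have $|s|<1-1/M$ and $\phi''([s-h,s+h])\le Mbh$ for all $h>0$.

At such a point $\underline j$ is differentiable, and
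\[
\underline j(s+h)\ge\underline j(s)+\underline j'(s)h-Mbh^2\qquad\text{for }|h|\le1/M .
\]
Put $D=j'_\theta(s)-\underline j'(s)$, so that $|D|\le2b$. For $|h|\le1/M$,
\[
0\le j_\theta(s+h)-\underline j(s+h)\le j_\theta(s)-\underline j(s)+Dh+2Mbh^2 .
\]
The choice $h=-D/(4Mb)$ is allowed and gives $D^2\le8Mb\,(j_\theta(s)-\underline j(s))$. Combining this with the same bound for $\theta'$ proves the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMS} M. S. Aronna, J. M. Machado and O. Sierra. Asymptotic analysis of sample average approximations for optimal control problems with uncertain dynamics. arXiv:2611.21831, 2026.

\bibitem{BCFH} B. Bonnet, C. Cipriani, M. Fornasier and H. Huang. A measure theoretical approach to the mean-field maximum principle for training NeurODEs. \emph{Nonlinear Anal.}, 227, 2023.

\bibitem{CJMS} P. Cardaliaguet, J. Jackson, N. Mimikos-Stamatopoulos and P. E. Souganidis. Sharp convergence rates for mean field control in the region of strong regularity. arXiv:2312.11373, 2023.

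\bibitem{CS} P. Cardaliaguet and P. E. Souganidis. Regularity of the value function and quantitative propagation of chaos for mean field control problems. \emph{NoDEA Nonlinear Differential Equations Appl.}, 30, 2023.

\bibitem{CD} R. Carmona and F. Delarue. \emph{Probabilistic Theory of Mean Field Games with Applications I}. Springer, 2018.

\bibitem{CLSW} F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski. \emph{Nonsmooth Analysis and Control Theory}. Springer, 1998.

\bibitem{CDL} G. Crippa and C. De Lellis. Estimates and regularity results for the DiPerna--Lions flow. \emph{J. Reine Angew. Math.}, 616:15--46, 2008.

\bibitem{DD} S. Daudin and F. Delarue. Genericity of Polyak--Lojasiewicz inequalities for entropic mean-field neural ODEs. arXiv:2507.08486, 2025.

\bibitem{DDJ} S. Daudin, F. Delarue and J. Jackson. On the optimal rate for the convergence problem in mean field control. \emph{J. Funct. Anal.}, 287, 2024.

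\bibitem{Dudley} R. M. Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.}, 40:40--50, 1969.

\bibitem{EHL} W. E, J. Han and Q. Li. A mean-field optimal control formulation of deep learning. \emph{Res. Math. Sci.}, 6, 2019.

\bibitem{EL} I. Ekeland and G. Lebourg. Generic Fr\'echet-differentiability and perturbed optimization problems in Banach spaces. \emph{Trans. Amer. Math. Soc.}, 224:193--216, 1976.

\bibitem{HSY} B. R. Hunt, T. Sauer and J. A. Yorke. Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bull. Amer. Math. Soc.}, 27:217--238, 1992.

\bibitem{JM} A. Javeed and J. Milz. Statistical inference for scenario-based dynamic optimization under uncertainty. arXiv:2607.14965, 2026.

\bibitem{LCTE} Q. Li, L. Chen, C. Tai and W. E. Maximum principle based algorithms for deep learning. \emph{J. Mach. Learn. Res.}, 18, 2018.

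\bibitem{LMMZ} H. Liao, A. R. M\'esz\'aros, C. Mou and C. Zhou. Convergence analysis of controlled particle systems arising in deep learning: from finite to infinite sample size. arXiv:2404.05185, 2024. Numbering refers to the revised version.

\bibitem{MM} O. Melnikov and J. Milz. Convergence rates for ensemble-based solutions to optimal control of uncertain dynamical systems. arXiv:2407.18182, 2024.

\bibitem{Munoz} S. Munoz. The optimal rate of convergence in mean field control via recoupled shadow flows. arXiv:2607.11062, 2026.

\end{thebibliography}

\end{document}
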